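\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{amssymb,amsfonts,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\va{{\vec{a}}}
\def\vx{{\vec{x}}}
\def\vy{{\vec{y}}}
\def\vz{{\vec{z}}}
\def\E{{\mathbb{E}}}
\def\Dc{{\mathcal{D}}}
\def\Vc{{\mathcal{V}}}
\def\Wc{{\mathcal{W}}}

\begin{document}

\title{Decentralized Constraint Satisfaction with a Shared Clock:
Polynomially Many Iterations at Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the decentralized Constraint Satisfaction Problem (CSP) of Duffy,
Bordenave and Leith, each variable observes one bit per iteration:
whether all of its clauses hold. They proved convergence in
exponentially many iterations and asked what decentralization costs.
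We determine the worst-case number of iterations, up to a polynomial,
for variables that share an iteration counter and have unrestricted
private memory and computation. Consider a satisfiable CSP with $N$
variables over $D$ values, each sharing clauses with at most $\Delta$
others. We give a solver that needs no identifiers, is told neither
$N$ nor $\Delta$, never moves a satisfied variable, and finds a
solution in $(ND^\Delta)^{O(1)}$ expected iterations. For clauses of
bounded arity the bound is $D^\Delta(ND)^{O(1)}$, and the factor
$D^\Delta$ is necessary even for a central controller that sees every
variable's bit. For graph colouring the dependence on degree
disappears: any graph can be coloured with its chromatic number of
colours in $O(N^2\log^6N)$ expected iterations, and
$\Omega(N^2/\log N)$ are necessary in the worst case with three
colours.
\end{abstract}

\section{Introduction}
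\label{sec:intro}

In a Constraint Satisfaction Problem (CSP), values must be found for
$N$ variables so that each of a collection of clauses holds. When the
variables are the settings of separate wireless devices, no device
knows the clauses and there may be no means of exchanging messages.
Duffy, Bordenave and Leith \cite{DBL} captured this situation in their
definition of a \emph{decentralized CSP solver}. At each iteration
every variable selects a value and is told only whether all of the
clauses in which it participates are satisfied. The system must stop
at the first solution that it meets.

Their Communication-Free Learning (CFL) algorithm solves every
satisfiable CSP under these rules. For a fixed domain and fixed
parameters, their bound on the number of iterations is $\exp(O(N^2))$
in general and $\exp(O(N))$ for graph colouring. They closed by asking
how much performance is lost through decentralized operation. We
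answer this question for the worst-case number of iterations, given a
shared clock and unrestricted local memory and computation. The
exponential dependence on the size of the network can be removed
entirely. What remains is an exponential dependence on the size of a
neighbourhood, and a central controller with the same sensors would
pay that too.

\subsection{Motivating example: signalling through interference}

Suppose that two WLANs interfere on a common channel. One might hope
that the first could send data to the second by leaving and rejoining
the channel. Once it has left, however, it may be free of
interference. For all it knows the whole network is now correctly
configured, so it has to stay where it is. The attempt to signal has
silenced the sender.

General CSPs present two further obstacles. A variable that lies in a
violated clause hears nothing through its other clauses. Moreover,
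influence can be one-way: under the Boolean clauses $x_1$ and
$x_1\vee x_2$, the bit observed at $x_1$ never depends on $x_2$.
There is, therefore, no fixed network of links over which to run a
message-passing algorithm. We shall show that none is needed. While
the problem is unsolved, some violated clause can always be made to
teach one of its variables something new, and there is only a limited
amount to be learned.

\subsection{Contribution}

Let $D$ be the number of values, $\Delta$ the largest number of other
variables with which a variable shares clauses, and $k$ the largest
number of variables in a clause. There are three contributions, all
for satisfiable CSPs in the model of Section~\ref{sec:model}.

Firstly, we give a single decentralized solver whose expected number
of iterations is at most both
\begin{align*}
(ND^\Delta)^{O(1)}\quad\text{and}\quad D^\Delta(ND)^{O(k)}.
\end{align*}
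No slack is assumed, and the CSP may have a unique solution. For fixed
$D$, polynomially many iterations thus suffice whenever
$\Delta=O(\log N)$. This includes typical satisfiable instances of
random $k$-SAT at every constant density.

Secondly, we observe that order $\max(N,D^{\Delta+1})$ iterations are
necessary when $2\le\Delta<N$. The worst-case complexity is therefore
$(ND^\Delta)^{\Theta(1)}$, and for bounded $k$ it equals $D^\Delta$ up
to a factor polynomial in $N$ and $D$.

Thirdly, for graph colouring, the problem that motivated the model, we
give a solver that takes $O(N^2\log^6N)$ expected iterations on every
$D$-colourable graph with $D\le N$, whatever its degree. For fixed
$D\ge3$ this is optimal up to logarithmic factors.

These results count iterations, as \cite{DBL} does. They do not give
polynomial-time algorithms for NP-hard problems, since the hard search
takes place inside the devices between iterations.

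Section~\ref{sec:model} defines the model and reviews related work.
Section~\ref{sec:solver} introduces the general solver,
Section~\ref{sec:lower} gives the lower bounds and
Section~\ref{sec:colour} treats channel allocation.
Section~\ref{sec:conc} concludes. The theorems are proved in the
Appendix.

\section{Decentralized CSP solvers}
\label{sec:model}

\begin{definition}[CSP]
A CSP has $N\ge2$ variables with values in $\Dc=\{1,\ldots,D\}$,
$D\ge2$, and a collection of clauses $\Phi_m:\Dc^N\to\{0,1\}$. The
\emph{scope} of a clause is the non-empty set of variables that
participate in it. A \emph{solution} is an assignment at which every
clause equals $1$. The CSP has \emph{arity} at most $k$ if every scope
has at most $k$ members, and \emph{degree} at most $\Delta$ if each
variable shares clauses with at most $\Delta$ other variables.
\end{definition}

Without loss of generality we take $1\le\Delta<N$ and
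$1\le k\le\Delta+1$. Let $f_i(\vx)=1$ if every clause whose scope
contains $i$ holds at $\vx$, and $f_i(\vx)=0$ otherwise. Variable $i$
is accordingly called \emph{satisfied} or \emph{unsatisfied}.

\begin{definition}[Decentralized solver]
Every variable runs the same randomized program, with private memory
and private random bits. At iteration $t=1,2,\ldots$ variable $i$
selects $x_i(t)$ and then observes $f_i(\vx(t))$. Its only other
inputs are $D$ and $t$. The \emph{stopping time} $\tau$ is the first
$t$ at which $\vx(t)$ is a solution. On satisfiable CSPs we require
that $\tau$ is almost surely finite and that $\vx(t)=\vx(\tau)$ for
all $t\ge\tau$.
\end{definition}

The two requirements are criteria (D1) and (D2) of \cite{DBL}. In line
with their (D3)--(D5), a variable is never given the values of other
variables, the scopes or the clauses. Like a variable running CFL, it
may act on its own past observations, although ours will remember much
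more. Synchronized updates and a shared sense of time are also assumed
in \cite{DBL}. We rely on the clock more heavily than CFL does, as our
programs read the number $t$.

\begin{definition}[Win-stay]
A procedure is \emph{win-stay} if $f_i(\vx(t))=1$ implies
$x_i(t+1)=x_i(t)$.
\end{definition}

A win-stay procedure never leaves a solution. CFL is win-stay and so
are our solvers. Our lower bounds do not assume this property.

\subsection{Related work -- existing guarantees are exponential or
need spare colours}

The analysis in \cite{DBL} extends an exponential bound for colouring
\cite{DOS}. It was in turn extended to asymmetric sensing, again with
exponential bounds, in \cite{CL13}. Fast convergence is known for
colouring when there are more colours than the maximum degree
\cite{MRSG,CL17,CdS,Bert}, so that every vertex always has a free
colour. We know of no earlier subexponential bound in this model for
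all satisfiable bounded-degree CSPs, or for all $3$-colourable graphs.

Bei, Chen and Zhang \cite{BCZ} study a central solver that proposes
assignments to a hidden CSP and is told the index of a violated
clause. As they do, we separate trials from computation and propose
candidates that are consistent with past failures. Circulating
forbidden partial assignments, or nogoods, is standard in distributed
constraint satisfaction \cite{Yokoo}, where messages are available.

Using actions as signals is a known idea in completely uncoupled game
dynamics \cite{Bab}, multi-player bandits \cite{BP} and beeping
networks \cite{CK}. In those settings a player may deviate whenever
its protocol asks it to. The new point here is that progress can be
guaranteed for arbitrary hidden clauses even though satisfied
variables are frozen.

We also borrow several tools. Lemma~\ref{le:slot} adapts the argument
by which \cite{DBL} steers unsatisfied variables to a solution, and is
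related to the autarkies of \cite{MS}. Unknown parameters are handled
by time-sharing in the manner of Levin \cite{Levin}. The colouring
lower bound adapts an argument of Censor-Hillel, Khoury and Paz
\cite{CKP} for message-passing networks.

\section{A solver for general CSPs}
\label{sec:solver}

We first describe a procedure of fixed length, called a \emph{run},
that is given an upper bound $n$ on $N$ and an upper bound $k$ on the
arity. Section~\ref{sec:param} removes the need for these inputs.

\subsection{Probe-and-Return Algorithm}

{\it 1) Slots.} A \emph{slot} consists of $n$ iterations during which
each variable $i$ has a fixed \emph{target} $y_i\in\Dc$. At each of
these iterations it selects $y_i$ if it was last unsatisfied, and
keeps its value otherwise. We write $\mathrm{Slot}(y_i)$ for this
step. All moves take place in slots, so the algorithm is win-stay.

{\it 2) Names and tests.} Each variable $i$ draws a random \emph{name}
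$\nu_i$ from $I=\{1,\ldots,2n^2\}$. A \emph{test} is a map
$v:I\to\Dc$, and it determines the assignment
$v\circ\nu=(v(\nu_1),\ldots,v(\nu_N))$. The run uses a family $\Vc$ of
tests, in a fixed order, that is part of the common program.

\begin{definition}[Adequate family]
The family $\Vc$ is \emph{adequate} for a CSP if there is a solution
$\va$ with the following property. For every injective naming $\nu$,
every variable $j$ and every set $A$ of at most $k$ variables, some
$v\in\Vc$ has $f_j(v\circ\nu)=1$ and $v(\nu_i)=a_i$ for all $i\in A$.
\end{definition}

Each test need only satisfy one variable, so an adequate family can be
far smaller than $\Dc^N$.

A \emph{pattern} $w$ is a map from a set of at most $k$ names to
$\Dc$. Let $\Vc_w$ be the set of tests in $\Vc$ that extend $w$. Let
$\Wc$ be the smaller of the two collections
\begin{align*}
\{\emptyset\}\cup\{\Vc_w:w\text{ a pattern}\},\qquad
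\{\emptyset\}\cup\{\{v\}:v\in\Vc\}.
\end{align*}
In either case every $\Vc_w$ is a union of members of $\Wc$.

{\it 3) Facts and plans.} A \emph{fact} is a pair
$(u,W)\in I\times\Wc$. It is \emph{true} if some variable $j$ has the
name $u$ and $f_j(v\circ\nu)=0$ for all $v\in W$. In particular,
$(u,\emptyset)$ says that the name $u$ is in use. We identify the
facts with the integers $1,\ldots,F$, where $F=|I||\Wc|$. Each
variable $i$ keeps a set $K_i$ of facts, its \emph{knowledge}.

A set $K$ of facts \emph{excludes} a pattern $w$ if there is a name
$u$ such that $(u,W)\in K$ for every $W\in\Wc$ with
$W\subseteq\Vc_w$. Let $I(K)$ be the set of names that occur as first
coordinates in $K$. The \emph{plan} $\sigma_K:I(K)\to\Dc$ is a map
that extends no pattern excluded by $K$, chosen by a fixed
deterministic rule. If there is no such map, set $\sigma_K\equiv1$.

{\it 4) Ranks.} Fix a prime $q$ with $n^2F<q\le2n^2F$. The run is
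divided into \emph{epochs}. In epoch $s$ the \emph{rank} of $K$ is
\begin{align*}
\rho_s(K)=q|K|+\Big(\sum_{\phi\in K}s^{\phi}\bmod q\Big),
\end{align*}
which lies in $R=\{0,\ldots,q(F+1)-1\}$. Ranks order sets by size and
break ties with a polynomial fingerprint.

\begin{algorithm}
\caption{Probe-and-Return: one run at variable $i$}
\label{alg:PR}
\begin{algorithmic}[1]
\STATE Draw $\nu_i$ uniformly from $I$. Set
$K_i=\{(\nu_i,\emptyset)\}$.
\FOR{epoch $s=1,\ldots,4nF^2q$}
\STATE Set $H_i=\emptyset$ and $Z_i=\emptyset$.
\STATE \emph{Plan:} $\mathrm{Slot}(\sigma_{K_i}(\nu_i))$.
\FOR{each $v\in\Vc$}
\STATE Set $b_i=x_i$ and $y_i=x_i$. Draw $\phi_i$ uniformly from
$K_i$.
\FOR{each $(\rho,u,\phi)\in R\times I\times\{1,\ldots,F\}$, in
lexicographic order}
\STATE If $(\rho,u,\phi)=(\rho_s(K_i),\nu_i,\phi_i)$, set
$y_i=v(\nu_i)$.
\STATE $\mathrm{Slot}(y_i)$.
\STATE \emph{Listen:} if the last bit observed in this slot differs
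from the last bit observed before it, add $\phi$ to $H_i$.
\ENDFOR
\STATE \emph{Record:} if unsatisfied, add $v$ to $Z_i$.
\STATE \emph{Return:} $\mathrm{Slot}(b_i)$.
\ENDFOR
\STATE \emph{Update:} add to $K_i$ the members of $H_i$ and every
$(\nu_i,W)$ with $W\in\Wc$ and $W\subseteq Z_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The run is given in Algorithm~\ref{alg:PR}. We call its innermost loop
the \emph{probe} of $v$. During a probe the variables switch their
targets to $v$ one at a time, the least knowledgeable first. The
moment at which a variable switches encodes one of its facts, and
every variable whose bit changes as a result learns that fact.

The Return step need not undo a probe, as some variables may be frozen
at new values. It does ensure that no new clause is left violated.
Hence, unless the CSP gets solved, a single clause is violated at the
start of every probe in the epoch. Consider the variable of least rank
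in that clause. If it remains unsatisfied under the relevant tests,
it has discovered a new fact. If it becomes satisfied, the order of
the moves ensures that this was triggered by a variable that knows
something it does not.

\subsection{Probe-and-Return finds a solution}

\begin{theorem}
\label{thm:run}
Suppose that a CSP has $N\le n$ variables and arity at most $k$, and
that $\Vc$ is adequate for it. From any initial assignment, a run of
Algorithm~\ref{alg:PR} ends at a solution with probability at least
$1/2$. The run lasts $O(n^{20}|\Wc|^6|\Vc|)$ iterations.
\end{theorem}

We have not tried to reduce the exponents. The important feature is
that, for a given $|\Wc|$, the length is linear in $|\Vc|$.

\subsection{Parameterization}
\label{sec:param}

A family of tests is \emph{$r$-universal} if every map from $r$ names
to $\Dc$ is extended by one of its members. For each triple
$(n,\delta,k)$ with $1\le\delta<n$ and $1\le k\le\delta+1$, consider
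the run that uses a fixed smallest $(\delta+1+k)$-universal family.
For each $n\ge2$, consider also the run with $k=2$ that uses all tests
that are constant outside a set of at most three names. This last run
will be needed in Section~\ref{sec:colour}.

List these runs in order of increasing $n$, and let $T_\ell$ be the
length of the $\ell$th. The \emph{Probe-and-Return (PR) solver} starts
with every variable equal to $1$ and then follows this timetable:
\begin{align}
\label{eq:schedule}
\begin{split}
&\text{in phase $p=1,2,\ldots$, for each $\ell$ in turn,}\\
&\text{perform run $\ell$ afresh }
\left\lfloor 2^p/(\ell^2T_\ell)\right\rfloor\text{ times.}
\end{split}
\end{align}
Each phase is finite. The timetable depends only on $D$ and the clock,
so restarts require no co-ordination. Our main result is the
following.

\begin{theorem}
\label{thm:main}
The PR solver is a win-stay decentralized solver. There is an absolute
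constant $\kappa$ such that, on every satisfiable CSP with $N$
variables, degree at most $\Delta$ and arity at most $k$,
\begin{align*}
\E(\tau)\le T:=D^\Delta\,
\min\left\{(ND)^k,\,ND^\Delta\right\}^{\kappa}.
\end{align*}
Moreover, $P(\tau>mT)\le2^{-m}$ for every integer $m\ge1$.
\end{theorem}

In random $k$-SAT with $\lambda N$ clauses, a given variable lies in
$d$ or more clauses with probability at most $(k\lambda)^d/d!$. For
$d=\lceil\log N\rceil$ this is $o(1/N)$, so $\Delta=O(\log N)$ with
probability tending to one.

\begin{corollary}
Fix $k$ and $\lambda$. With probability tending to one, a random
$k$-SAT formula with $\lambda N$ clauses is either unsatisfiable or is
solved by the PR solver in $N^{O(1)}$ expected iterations.
\end{corollary}

Theorem~\ref{thm:main} does not bound local computation. Finding a
plan means solving a CSP of arity at most $k$ on at most $N$
variables, and any deterministic centralized solver can be used for
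it. Some hard step is to be expected. Bounded-degree $3$-SAT is
NP-complete \cite{Tovey}, so a solver with polynomially many
iterations and polynomial local computation would give
$\mathrm{NP}=\mathrm{RP}$.

\section{Application-agnostic lower bounds}
\label{sec:lower}

Two elementary examples complement Theorem~\ref{thm:main}. By a
\emph{central controller} we mean a randomized algorithm that selects
the whole of $\vx(t)$ and sees all $N$ bits $f_i(\vx(t))$, but is not
given the clauses.

\begin{theorem}
\label{thm:lower}
Let $2\le\Delta<N$, and consider satisfiable CSPs with $N$ variables,
arity at most $2$ and degree at most $\Delta$.
\begin{enumerate}
\item[(i)] Every central controller, and hence every decentralized
solver, has $\E(\tau)\ge D^{\Delta+1}/2$ on one of them.
\item[(ii)] Every decentralized solver has $\E(\tau)\ge N/2$ on one of
them.
\end{enumerate}
For $D=2$ the instances can be taken to be $2$-SAT formulas.
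\end{theorem}

As $\max(N/2,D^{\Delta+1}/2)\ge(ND^\Delta)^{1/3}$ in this range, we
obtain the following answer to the question of \cite{DBL}.

\begin{corollary}
Let $2\le\Delta<N$. The optimal worst-case expected stopping time of a
decentralized solver, over satisfiable CSPs with $N$ variables and
degree at most $\Delta$, is $(ND^\Delta)^{\Theta(1)}$. If the arity is
at most a constant $k\ge2$, it lies between $D^\Delta$ and
$D^\Delta(ND)^{O(1)}$, and so is within a factor $(ND)^{O(1)}$ of the
worst-case optimum for a central controller.
\end{corollary}

\section{Case study: channel allocation}
\label{sec:colour}

Channel allocation has a feature that removes the factor $D^\Delta$:
a device suffers no interference if all of the others move to a
distant channel. Call a CSP of arity at most $2$ an
\emph{interference problem} if for each $c\in\Dc$ there is a
$\bar c\in\Dc$ such that every two-variable clause holds when either
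of its variables equals $c$ and the other equals $\bar c$.
One-variable clauses are unrestricted. This covers the
channel-dependent interference model of \cite{DBL}. It also covers the
channel separation rules of their Manhattan study, when these are
written with one clause per pair of access points.

Given a solution $\va$, a variable $j$ and a set $A$ of at most two
variables, take the test that agrees with $\va$ on the names of
$A\cup\{j\}$ and equals $\overline{a_j}$ elsewhere. It satisfies $j$.
The tests that are constant outside at most three names are therefore
adequate, and there are at most $D(2n^2D+1)^3$ of them.
Theorem~\ref{thm:run}, with Lemma~\ref{le:schedule} of the Appendix,
gives the following.

\begin{corollary}
The PR solver solves every satisfiable interference problem, of any
degree, in $(ND)^{O(1)}$ expected iterations.
\end{corollary}

For graph colouring, where there is one clause $x_i\ne x_j$ per edge,
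we can identify the exponent. Two vertices in conflict remain in
conflict if they change colour together. This lets them wake their
neighbours without becoming frozen themselves, and a specialized
solver can then gather the graph at one vertex.

\begin{theorem}
\label{thm:colour}
\begin{enumerate}
\item[(i)] There is a win-stay decentralized solver for graph
colouring such that, for $2\le D\le N$, every $D$-colourable graph on
$N$ vertices has $\E(\tau)=O(N^2\log^6N)$.
\item[(ii)] For each fixed $D\ge3$, every decentralized solver for
graph colouring has $\E(\tau)=\Omega(N^2/\log N)$ on some
$D$-colourable graph with $N$ vertices.
\end{enumerate}
\end{theorem}

\section{Conclusions}
\label{sec:conc}

Given a shared clock and unrestricted local memory and computation,
one bit of feedback is enough to solve every satisfiable
bounded-degree CSP in a number of iterations polynomial in $N$ and
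$D$, without ever moving a satisfied variable. For bounded arity, the
absence of communication costs only a polynomial factor in the worst
case. The exponential cost $D^\Delta$ is that of not knowing the
clauses.

Our solvers are not proposed as practical replacements for CFL, about
whose own speed we prove nothing. The general solver has large
exponents, and both solvers need exact timing and noiseless feedback.
We leave open whether the shared counter can be dispensed with, what
the correct power of $N$ is at bounded degree, and whether
$D^\Delta(ND)^{O(1)}$ iterations suffice when the arity is unbounded.

\appendices

\section{Convergence Proof}

Say that $\vx$ is \emph{at rest} for the targets $\vy$ if $x_i=y_i$
for every variable $i$ that is unsatisfied at $\vx$.

\begin{lemma}
\label{le:slot}
Let $N\le n$. A slot with targets $\vy$ ends at rest for $\vy$, and
nothing moves in it if it starts at rest for $\vy$. If $\vx$ is at
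rest for $\vy$ and a clause is violated at $\vx$, then $\vx$ and $\vy$
agree on its scope, so the clause is also violated at $\vy$.
\end{lemma}

\begin{IEEEproof}
An iteration of the slot changes nothing exactly when the assignment
is at rest. Each variable moves at most once in a slot. So either one
of the first $N$ iterations changes nothing, or all $N$ variables have
moved and the assignment is $\vy$. For the last claim, every variable
in a violated clause is unsatisfied.
\end{IEEEproof}

In the next two lemmas we assume the hypotheses of
Theorem~\ref{thm:run} and that the names are distinct.

\begin{lemma}
\label{le:sound}
Throughout the run, every fact in every $K_i$ is true, and
$\sigma_{K_i}$ extends no pattern excluded by $K_i$.
\end{lemma}

\begin{IEEEproof}
The initial facts are true. Suppose that all known facts are true at
the start of an epoch. A probe starts with the targets equal to the
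current values, and so at rest. By Lemma~\ref{le:slot}, each of its
slots ends at rest for the current targets. Hence the assignment can
change in slot $(\rho,u,\phi)$ only if some variable $l$ changes its
target in that slot, which requires $\phi=\phi_l\in K_l$. Every fact
added to an $H_i$ is therefore true.

At the end of the probe of $v$ the targets are $v\circ\nu$. If $i$ is
then unsatisfied, Lemma~\ref{le:slot} gives $f_i(v\circ\nu)=0$. So the
facts $(\nu_i,W)$ with $W\subseteq Z_i$ are also true. This proves the
first claim by induction.

For the second, let $K$ consist of true facts, so that every name in
$I(K)$ is in use. Let $\va$ be the solution in the definition of
adequacy. It suffices to show that the map $\nu_i\mapsto a_i$ extends
no excluded pattern. Suppose that it extends a pattern $w$ excluded by
way of the name $u$. Then $(u,\emptyset)\in K$, so $u=\nu_j$ for some
$j$. By adequacy, some $v\in\Vc_w$ has $f_j(v\circ\nu)=1$. This $v$
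lies in some $W\in\Wc$ with $W\subseteq\Vc_w$. The fact $(\nu_j,W)$ is
then in $K$ and is false, a contradiction.
\end{IEEEproof}

Call epoch $s$ \emph{separating} if, at its start, $K_i\ne K_j$
implies $\rho_s(K_i)\ne\rho_s(K_j)$ for all $i$ and $j$. The following
is the key step.

\begin{lemma}
\label{le:progress}
Condition on the history up to the start of a separating epoch. With
probability at least $1/F$, either the epoch ends at a solution or
some $K_i$ grows in its Update step.
\end{lemma}

\begin{IEEEproof}
The sets $K_i$ are constant until the Update step, and the only
randomness in the epoch lies in the draws of the $\phi_i$.

\emph{Step 1: the draws affect only the timing.} In a probe, call the
$F$ consecutive slots with $(\rho,u)=(\rho_s(K_l),\nu_l)$ the
\emph{turn} of $l$. Turns are disjoint because names are distinct, and
they occur in order of non-decreasing rank. Nothing moves outside the
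turns. Within the turn of $l$, nothing moves except in the slot with
$\phi=\phi_l$. The outcome of that slot depends on the assignment and
targets at the start of the turn and on $v(\nu_l)$, but not on
$\phi_l$. By induction, the assignments at the ends of all turns, and
of the Plan and Return slots, do not depend on the draws. Nor,
therefore, do the sets $Z_i$ or any of the objects chosen below.

\emph{Step 2: a persistent clause.} Put
$\pi_i=\sigma_{K_i}(\nu_i)$. Let $\vz^{\,0}$ be the assignment after
the Plan slot and $\vz^{\,g}$ the assignment after the $g$th Return
slot. By Lemma~\ref{le:slot}, $\vz^{\,0}$ is at rest for $\vec\pi$ and
$\vz^{\,g}$ is at rest for $\vz^{\,g-1}$. If $\vz^{\,|\Vc|}$ is a
solution we are done. Otherwise choose a clause $\Phi$ that it
violates, with scope $C$. Applying the last part of
Lemma~\ref{le:slot} for $g=|\Vc|,\ldots,0$ shows that every
$\vz^{\,g}$ violates $\Phi$ and agrees with $\vec\pi$ on $C$. Thus
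every probe starts with $\Phi$ violated and with $x_i=\pi_i$ for all
$i\in C$.

\emph{Step 3: a missing fact.} Choose $j\in C$ of least rank and let
\begin{align*}
A=\{i\in C:K_i=K_j\}.
\end{align*}
As the epoch is separating, every member of $C\setminus A$ has rank
strictly greater than that of $j$. Let $w$ be the pattern
$\nu_i\mapsto\pi_i$, $i\in A$. The members of $A$ have the same plan,
so $\sigma_{K_j}$ extends $w$. By Lemma~\ref{le:sound}, $K_j$ does not
exclude $w$. In particular there is a $W\in\Wc$ with
\begin{align*}
W\subseteq\Vc_w\quad\text{and}\quad(\nu_j,W)\notin K_j.
\end{align*}
If $W\subseteq Z_j$, the Update step adds $(\nu_j,W)$ to $K_j$ and we
are done.

\emph{Step 4: a better informed sender.} Otherwise choose
$v\in W\setminus Z_j$. Variable $j$ is unsatisfied at the start of the
probe of $v$ and satisfied at its end. Let $l$ be the first variable
at the end of whose turn $j$ is satisfied. At that moment $\Phi$
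holds, so some $i\in C$ has moved during the probe.

Since $v$ extends $w$, each member of $A$ has its starting value as
its target throughout the probe and does not move. Hence
$i\in C\setminus A$. No variable moves before its own turn begins, so
\begin{align*}
\rho_s(K_l)\ge\rho_s(K_i)>\rho_s(K_j).
\end{align*}
It follows that $|K_l|\ge|K_j|$ and $K_l\ne K_j$, so $K_l$ contains a
fact that $K_j$ lacks. By Step~1, $v$ and $l$ do not depend on the
draws. With probability at least $1/F$, therefore, the fact $\phi_l$
drawn for this probe is not in $K_j$. The bit observed by $j$ changes
from $0$ to $1$ across the slot $(\rho_s(K_l),\nu_l,\phi_l)$, so $j$
adds $\phi_l$ to $H_j$ and $K_j$ grows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:run}]
Two names coincide with probability at most
$\binom N2/(2n^2)\le1/4$. Condition on distinct names, and divide the
run into $4nF^2$ blocks of $q$ consecutive epochs.

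If $K\ne K'$, then $\sum_{\phi\in K}s^\phi-\sum_{\phi\in K'}s^\phi$ is
a non-zero polynomial in $s$ modulo $q$, and has at most $F$ roots. As
$\binom N2F<q$, every block contains an epoch that is separating
provided that no $K_i$ has grown since the block began.

Call a block \emph{productive} if it starts unsolved and, during it, a
solution is reached or some $K_i$ grows. By Lemma~\ref{le:progress}, a
block that starts unsolved is productive with conditional probability
at least $1/F$. There can be at most $N(F-1)+1\le nF$ productive
blocks. If the run ends unsolved with probability $\theta$, then every
block starts unsolved with probability at least $\theta$. Taking
expectations gives
\begin{align*}
4nF^2\cdot\theta/F\le nF,
\end{align*}
so $\theta\le1/4$. The run thus succeeds with probability at least
$(3/4)^2>1/2$.

An epoch has $1+|\Vc|(1+|R||I|F)=O(|\Vc|n^2qF^2)$ slots of $n$
iterations each. The run therefore lasts $O(|\Vc|n^4q^2F^4)$
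iterations. Substituting $q\le2n^2F$ and $F=2n^2|\Wc|$ gives the
stated length.
\end{IEEEproof}

\begin{lemma}
\label{le:schedule}
Under timetable \eqref{eq:schedule}, for all $\ell,m\ge1$, run $\ell$
has been completed at least $m$ times by iteration $8m\ell^2T_\ell$.
\end{lemma}

\begin{IEEEproof}
Phase $p$ lasts at most $2^p\sum_\ell\ell^{-2}\le2^{p+1}$ iterations,
and so ends by iteration $2^{p+2}$. Take the least $p\ge1$ with
$2^p\ge m\ell^2T_\ell$. Then $2^p\le2m\ell^2T_\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Every run is well defined and win-stay, whether or not its parameters
suit the CSP. Consider the run with $(n,\delta,k)=(N,\Delta,k)$. Its
index is $\ell=O(N^3)$. Put $r=\Delta+1+k\le2N$.

A variable $j$, the variables with which it shares clauses and a set
$A$ of at most $k$ variables together number at most $r$. An
$r$-universal family contains a test that agrees with a given solution
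on their names, so the family is adequate.

A list of $L$ independent uniform tests fails to be $r$-universal with
probability less than $(2N^2D)^r\exp(-LD^{-r})$. Hence
\begin{align*}
|\Vc|&\le\lceil rD^r\ln(2N^2D)\rceil,\\
|\Wc|&\le1+\min\{(2N^2D+1)^k,|\Vc|\}.
\end{align*}
Let $Q=\min\{(ND)^k,ND^\Delta\}$. Then $Q\ge ND$, and
$D^{k+1}\le Q^3$ because $k+1\le\min(2k,3\Delta)$. It follows that
$|\Vc|\le D^\Delta Q^{O(1)}$. The two terms in the bound on $|\Wc|$
are at most $(ND)^{O(k)}$ and $(ND^\Delta)^{O(1)}$ respectively, so
$|\Wc|\le Q^{O(1)}$. All implied constants are absolute.

By Theorem~\ref{thm:run}, $16\ell^2T_\ell\le D^\Delta Q^\kappa=T$ for
a suitable $\kappa$, and each performance of run $\ell$ succeeds with
conditional probability at least $1/2$. Lemma~\ref{le:schedule} gives
$P(\tau>mT/2)\le2^{-m}$ for all $m\ge1$, which implies both claims.
\end{IEEEproof}

\section{Proof of the General Lower Bounds}

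\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
(i) Draw $\va$ uniformly from $\Dc^{\Delta+1}$. For each pair
$i<j\le\Delta+1$ impose the clause $(x_i,x_j)=(a_i,a_j)$, and leave
the remaining variables unconstrained. For $D=2$ each such clause can
be replaced by three $2$-SAT clauses with the same scope. Until the
first $\Delta+1$ variables equal $\va$, all of them are unsatisfied.
Thus, once the controller's random bits are fixed, it follows a
sequence of assignments that does not depend on $\va$ until it meets
$\va$. Different choices of $\va$ are first met at different times, so
the mean of $\tau$ is at least $(D^{\Delta+1}+1)/2$. Some $\va$
attains at least this mean.

(ii) For $c\in\{1,2\}$, take the clauses $x_1=c$ and $x_i=x_{i+1}$,
$1\le i<N$. For $D=2$ an equality is a pair of $2$-SAT clauses. Run
the solver on the two instances with the same random bits. For $i\ge2$
the function $f_i$ is the same in both, and depends only on $x_i$ and
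its neighbours on the path. By induction on $t$, the value $x_i(t)$ is
the same in both whenever $i\ge t$. If both were solved by iteration
$N$, then $x_N(N)$ would equal both $1$ and $2$. So one of the
instances has $P(\tau>N)\ge1/2$.
\end{IEEEproof}

\section{Proofs for Graph Colouring}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:colour}(i)]
For each $\ell\ge1$ put $n=2^\ell$ and $h=h_0\ell$, where $h_0\ge8$ is
a large even constant. We construct a win-stay run of fixed length
$O(n^2\ell^3+nD)$ with the following property. From any initial
assignment, it properly colours any given connected component $G$ with
$n/2<|G|\le n$ with probability at least $1/10$.

All vertices follow a fixed timetable. A vertex keeps its colour if it
is satisfied or if its instructions are undefined. Once $G$ is
properly coloured it stays so. We may therefore assume in what follows
that $G$ always contains an unsatisfied vertex.

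\emph{Step 1: waking the graph.} A \emph{call} of colour $c$ is an
iteration in which every unsatisfied vertex takes $c$. The ends of a
monochromatic edge move together, so unsatisfied vertices remain
unsatisfied. Any satisfied neighbour of theirs that has colour $c$
becomes unsatisfied. Thus a \emph{sweep}, consisting of one call of
each colour that may be present, extends the unsatisfied set to
include all of its neighbours. The run begins with $n$ sweeps through
$\Dc$ and a call of $1$. This brings $G$ to the \emph{ground state},
in which every vertex has colour $1$ and is unsatisfied.

\emph{Step 2: pulses.} In a \emph{pulse} by a set $S$, starting from
the ground state, the members of $S$ take colour $2$. Each of them
thereby observes whether it has a neighbour in $S$. There follow $h$
sweeps through $\{1,2\}$ and a call of $1$. These restore the ground
state provided that, after the first iteration, every vertex is within
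distance $h$ of an unsatisfied vertex. This holds in the two cases
that we use.

(a) $|S|\le h/2$. Colours alternate along a shortest path from any
vertex to the unsatisfied set, so such a path has length at most
$2|S|$.

(b) $S$ lies on a path $u_0u_1\cdots u_d$ and, for some $g$, contains
only vertices $u_i$ with $i\equiv g$ or $g+1\pmod4$. If $d\le3$, case
(a) applies. Otherwise, any five consecutive vertices of the path
include two adjacent ones outside $S$, and these are unsatisfied.
Every satisfied vertex is in $S$ or adjacent to $S$, so it is within
distance $5$ of an unsatisfied vertex.

\emph{Step 3: exchanges.} Every vertex draws a name uniformly from
$\{1,\ldots,100n^2\}$. Suppose that the names in $G$ are distinct and
that exactly one vertex of $G$ is designated the \emph{holder}. In an
\emph{exchange}, the holder delivers one message to all of its
neighbours and receives one from each. Messages have a fixed length
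$O(\ell)$, include the sender's name, and are encoded by $0\mapsto01$,
$1\mapsto10$. Neither a constant string nor the bitwise OR of two or
more distinct codewords is a codeword. Received strings that are not
codewords are discarded.

An exchange has $hn$ blocks. In each block every vertex is
\emph{active} independently with probability $1/n$, although the
holder ignores its own draw. In the first half of the block the holder
takes part in the pulses at the $1$s of its codeword, and the active
vertices take part in every pulse. An active vertex hears all $1$s if
it has an active neighbour other than the holder. Otherwise it hears
the holder's codeword or all $0$s, according to whether it is adjacent
to the holder. In the second half the holder takes part in every pulse
and each active vertex pulses its own codeword. The holder hears the
OR of the codewords of its active neighbours.

If every block has fewer than $h/2$ active vertices, case (a) applies
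to each pulse and no incorrect message is accepted. If, in addition,
every vertex of $G$ is the only active vertex of $G$ in some block,
then all messages are delivered.

\emph{Step 4: relays.} Suppose that the vertices of an induced path
know their positions on it, and that its last vertex knows that it is
last. For $g=0,1,2,3$, one pulse serves all edges $u_iu_{i+1}$ with
$i\equiv g\pmod4$. On each such edge the receiver pulses, and the
sender pulses if its bit is $1$. As the path is induced, each receiver
hears only its sender, and case (b) applies. Four pulses thus move one
bit along every edge in a common direction. Let each interior vertex
forward the bit that it last received, initially $0$, and let the
message be preceded by a $1$. Then $O(n\ell)$ bits can be
\emph{relayed} from either end to the other in $O(n\ell)$ pulses.

\emph{Step 5: gathering the graph.} Each vertex declares itself a
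\emph{root} with probability $1/n$. Suppose that $G$ has exactly one
root. It is the first holder, has depth $0$ and is initially the only
\emph{claimed} vertex. There are $2n$ periods, each with three parts.
\begin{enumerate}
\item In an exchange, the holder sends its name and depth. Each
neighbour sends its name and whether it was claimed before this
period. Unclaimed neighbours become claimed, as children of the
holder, with depth one greater.
\item The holder relays its name and the names of its neighbours to
the root, along the path of its ancestors.
\item In a second exchange, the holder names the next holder. This is
a child that has not yet been the holder if there is one, and its
parent otherwise. A root with no such child remains the holder.
\end{enumerate}
A vertex is on the current path from the time it first becomes the
holder until it hands that role to its parent. Its position is its
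depth, so it knows its part in each relay. The path is induced.
Indeed, suppose that $u'$ is adjacent to a proper ancestor $u$. Then
$u'$ was claimed no later than the first period in which $u$ was the
holder. No proper descendant of $u$ had been the holder by then, so
the parent of $u'$ is $u$.

The holders perform a depth-first traversal of the tree of claimed
vertices, and every neighbour of a holder is claimed. As $G$ is
connected, the tree spans $G$ and the traversal makes $2(|G|-1)$
moves. After the $2n$ periods the root knows $G$, and knows which
vertex was the holder in each period.

The root now computes a proper colouring with colours from
$\{1,\ldots,\min(D,n)\}$. In $2n$ further periods the vertices form
the same paths as before, from memory, and the root relays to each
holder its colour. Finally, from the ground state, all vertices take
their colours simultaneously.

\emph{Step 6: accounting.} There is exactly one root with probability
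\begin{align*}
\frac{|G|}{n}\left(1-\frac1n\right)^{|G|-1}\ge\frac1{2e}>0.18.
\end{align*}
In a given block, a given vertex is the only active one with
probability at least $1/(en)$, and $h/2$ or more vertices are active
with probability at most $1/(h/2)!$. There are $4n$ exchanges. So the
probability that two names coincide or that a condition of Step~3
fails is at most
\begin{align*}
\frac1{200}+4n^2e^{-h/e}+\frac{4n^2h}{(h/2)!}.
\end{align*}
For $h_0$ large this is below $0.08$ for all $\ell\ge1$, so the run
succeeds on $G$ with probability at least $1/10$. A period has
$O(n\ell^2)$ pulses of $O(\ell)$ iterations each, which gives the
stated length.

Combine these runs by timetable \eqref{eq:schedule}. Isolated vertices
are always satisfied, and every other component is served by some
$\ell\le\lceil\log_2N\rceil$. As $D\le N$, Lemma~\ref{le:schedule}
shows that all such runs have been completed $m$ times within
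$O(mN^2\log^5N)$ iterations. Some component is then improperly
coloured with probability at most $\min\{1,N(9/10)^m\}$. Summing over
$m$ gives $\E(\tau)=O(N^2\log^6N)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:colour}(ii)]
Following \cite{CKP}, we embed set disjointness in a graph with a
separator of logarithmic size. We use the following theorem
\cite{KS}: if Alice and Bob hold subsets of a set of size $L$, any
randomized protocol that decides whether the subsets intersect, with
error probability at most $1/3$, exchanges $\Omega(L)$ bits.

Let $n$ be a power of two, and let Alice and Bob hold
$X,Y\subseteq\{1,\ldots,n\}^2$ respectively. The separator $S_0$
contains a clique on $D$ vertices. Three of these, and the colours
that they receive, are called $\mathsf T$, $\mathsf F$ and
$\mathsf B$. The other $D-3$ are joined to every vertex constructed
below. The separator also contains $2\log_2n$ input vertices joined to
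$\mathsf B$, whose colours encode a pair
$(p,p')\in\{1,\ldots,n\}^2$.

A decoder circuit with $O(n)$ gates computes all of the truth values
$\alpha_r=[p=r]$ and $\beta_s=[p'\ne s]$ for $1\le r,s\le n$. Alice
writes its gates as a $3$-CNF formula and applies the standard
reduction to $3$-colouring \cite{GJS}. This gives a graph on $O(n)$
vertices to which every proper colouring of $S_0$ extends. In every
extension the vertices $\alpha_r$ and $\beta_s$ carry their truth
values.

For each $s$ she adds a path $\beta_s\beta'_s\beta''_s$, with
$\beta'_s$ joined to $\mathsf T$ and $\beta''_s$ joined to
$\mathsf F$. If $s=p'$, the path is forced to have the colours
$\mathsf F,\mathsf B,\mathsf T$. If $s\ne p'$, it can be coloured
$\mathsf T,\mathsf F,\mathsf B$. Finally she joins $\alpha_r$ to
$\beta''_s$ for every $(r,s)\notin X$. A proper colouring of $S_0$ now
extends to her side exactly when $(p,p')\in X$. Bob builds his side
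from $Y$ in the same way. The whole graph has $O(n)$ vertices, and is
$D$-colourable exactly when $X\cap Y\ne\emptyset$. Choose
$n=\Theta(N)$ and add isolated vertices to make the total $N$.

Suppose that a solver has $\E(\tau)\le T$ on all $D$-colourable graphs
with $N$ vertices. Alice simulates $S_0$ and her side, and Bob
simulates his side. At each iteration she sends the colours of $S_0$,
and he replies with the set of vertices of $S_0$ that have a conflict
on his side. This costs $O(\log n)$ bits. After $\lceil3T\rceil$
iterations they declare that $X$ and $Y$ intersect if the colouring is
proper on both sides. They are always right when the sets are
disjoint, and by Markov's inequality they are right with probability
at least $2/3$ otherwise. Hence $T\log n=\Omega(n^2)$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{DBL}
K.~R. Duffy, C.~Bordenave and D.~J. Leith, ``Decentralized constraint
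satisfaction,'' \emph{IEEE/ACM Trans. Netw.}, vol.~21, no.~4,
pp.~1298--1308, 2013. arXiv:1103.3240.

\bibitem{DOS}
K.~R. Duffy, N.~O'Connell and A.~Sapozhnikov, ``Complexity analysis of
a decentralised graph colouring algorithm,'' \emph{Inform. Process.
Lett.}, vol.~107, 2008.

\bibitem{CL13}
A.~Checco and D.~J. Leith, ``Learning-based constraint satisfaction
with sensing restrictions,'' \emph{IEEE J. Sel. Topics Signal
Process.}, vol.~7, 2013. arXiv:1210.7156.

\bibitem{MRSG}
A.~Motskin, T.~Roughgarden, P.~Skraba and L.~Guibas, ``Lightweight
coloring and desynchronization for networks,'' in \emph{Proc. IEEE
INFOCOM}, 2009.

\bibitem{CL17}
A.~Checco and D.~J. Leith, ``Fast, responsive decentralized graph
coloring,'' \emph{IEEE/ACM Trans. Netw.}, vol.~25, no.~6,
pp.~3628--3640, 2017.

\bibitem{CdS}
D.~Chakrabarty and P.~de Supinski, ``On a decentralized
$(\Delta+1)$-graph coloring algorithm,'' in \emph{Proc. SOSA}, 2020.

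\bibitem{Bert}
D.~Bertschinger, J.~Lengler, A.~Martinsson, R.~Meier, A.~Steger,
M.~Truji\'c and E.~Welzl, ``An optimal decentralized
$(\Delta+1)$-coloring algorithm,'' in \emph{Proc. ESA}, 2020.
arXiv:2002.05121.

\bibitem{BCZ}
X.~Bei, N.~Chen and S.~Zhang, ``On the complexity of trial and
error,'' in \emph{Proc. ACM STOC}, 2013.

\bibitem{Yokoo}
M.~Yokoo, E.~H. Durfee, T.~Ishida and K.~Kuwabara, ``The distributed
constraint satisfaction problem: formalization and algorithms,''
\emph{IEEE Trans. Knowl. Data Eng.}, vol.~10, 1998.

\bibitem{Bab}
Y.~Babichenko, ``Completely uncoupled dynamics and Nash equilibria,''
\emph{Games Econ. Behav.}, vol.~76, 2012.

\bibitem{BP}
E.~Boursier and V.~Perchet, ``SIC-MMAB: synchronisation involves
communication in multiplayer multi-armed bandits,'' in \emph{Proc.
NeurIPS}, 2019.

\bibitem{CK}
A.~Cornejo and F.~Kuhn, ``Deploying wireless networks with beeps,'' in
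\emph{Proc. DISC}, 2010.

\bibitem{MS}
B.~Monien and E.~Speckenmeyer, ``Solving satisfiability in less than
$2^n$ steps,'' \emph{Discrete Appl. Math.}, vol.~10, 1985.

\bibitem{Levin}
L.~A. Levin, ``Universal sequential search problems,'' \emph{Probl.
Inf. Transm.}, vol.~9, 1973.

\bibitem{CKP}
K.~Censor-Hillel, S.~Khoury and A.~Paz, ``Quadratic and near-quadratic
lower bounds for the CONGEST model,'' in \emph{Proc. DISC}, 2017.
arXiv:1705.05646.

\bibitem{Tovey}
C.~A. Tovey, ``A simplified NP-complete satisfiability problem,''
\emph{Discrete Appl. Math.}, vol.~8, 1984.

\bibitem{KS}
B.~Kalyanasundaram and G.~Schnitger, ``The probabilistic communication
complexity of set intersection,'' \emph{SIAM J. Discrete Math.},
vol.~5, 1992.

\bibitem{GJS}
M.~R. Garey, D.~S. Johnson and L.~Stockmeyer, ``Some simplified
NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1,
1976.

\end{thebibliography}

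\end{document}
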